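# ON THE RATE GAP OF PC-METHOD FOR LINEAR VARIATIONAL INEQUALITIES OVER GENERAL CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract**

He's projection and contraction method and the extragradient method converge linearly for every solvable monotone linear variational inequality over a polyhedron. We determine how much of this survives on other closed convex sets $\Omega\subseteq R^n$. If $\Omega$ is not locally polyhedral, then for some such problem and an open set of starting points the error after $k$ steps is at least $c\exp(-\sum_{j<k}\theta_j)$, where $\sum\theta_j^2<\infty$. It is therefore at least $\exp(-o(\sqrt k))$. Conversely, every rate of this square-summable form is an upper bound, for all monotone linear problems, on some convex body that is not a polytope. Among compact sets whose exposed points have Hausdorff dimension $d>0$, the best possible exponent of polynomial convergence, in the worst case over these problems and over starting points in $\Omega$, is $(n-1)/(2d)$.

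*Key words:* Linear variational inequality, Projection and contraction method, Lower bound, Locally polyhedral set, Hausdorff dimension.

## 1. Introduction

Consider a nonempty closed convex set $\Omega\subseteq R^n$ and an affine map $F(x)=Mx+q$. The linear variational inequality (LVI) asks for a point $x^*\in\Omega$ with

$$F(x^*)^T(x-x^*)\ge 0,\quad\forall x\in\Omega. \tag{1.1}$$

Its solutions are the zeros of the residual $e(x)=x-P_\Omega[x-F(x)]$, where $P_\Omega$ is the Euclidean projection. The projection and contraction method (PC-Method) of He [2] is

$$x^{k+1}=x^k-\alpha_k(I+M^T)e(x^k),\qquad \alpha_k=\gamma_k\frac{\|e(x^k)\|^2}{\|(I+M^T)e(x^k)\|^2}. \tag{1.2}$$

Here $\gamma_k\in[\gamma,2-\gamma]$ for a fixed $\gamma\in(0,1]$, and $\alpha_k=1$ if $e(x^k)=0$. The new point may also be projected onto $\Omega$. The extragradient method [3, 4] is

$$y^k=P_\Omega[x^k-\beta_kF(x^k)],\qquad x^{k+1}=P_\Omega[x^k-\beta_kF(y^k)], \tag{1.3}$$

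where $0<\beta'\le\beta_k\le\beta''$ and $\beta_k\|F(x^k)-F(y^k)\|\le\mu\|x^k-y^k\|$. The constants $\beta',\beta''$ and $\mu<1$ do not depend on $k$ or $x^0$.

For solvable monotone problems, Xiu [1] proved convergence of a class of PC methods on every $\Omega$. When $\Omega$ is a polyhedron, he obtained a linear rate for methods of both types from the error bound of Robinson [5] and Luo and Tseng [6]. Related results are due to Tseng [7] and Solodov and Tseng [8]. The notable feature of Xiu's Theorem 3.2 is that one hypothesis on the set gives a rate for all monotone data $(M,q)$. We ask which rates can be guaranteed in this sense on other sets.

Later work treats individual problems or special families of sets. For a fixed iteration, an error bound is necessary for uniform linear decrease of the distance to the solutions (Luke, Teboulle and Thao [9]; see also [10]). For projection algorithms in convex feasibility, polynomial rates are known on semialgebraic sets [11], exact rates in planar examples [12], and rates between polynomial and linear under non-Hölder error bounds [13]. These results leave open whether a nearly polyhedral set can guarantee a nearly linear rate, such as $\exp(-k^{0.9})$. We show that it cannot, and we locate the threshold exactly.

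For both (1.2) and (1.3) we prove three results.

(a) If $\Omega$ is locally polyhedral, convergence is Q-linear for every solvable monotone (LVI). Otherwise there is such a problem, with $M$ skew-symmetric of rank two, and an open set of starting points for which the error is at least $c\exp(-\sum_{j<k}\theta_j)$ with $\sum\theta_j^2<\infty$ (Theorems 2.4 and 3.3).

(b) For every nonnegative square-summable sequence $\{\theta_j\}$ and every $n\ge2$, there is a convex body in $R^n$, not a polytope, on which the error is $O(\exp(-\sum_{j<k}\theta_j))$ for every monotone (LVI) (Theorem 4.1).

(c) If $\Omega$ is compact and its exposed points have Hausdorff dimension $d>0$, then no rate $O(k^{-\omega})$ with $\omega>(n-1)/(2d)$ holds for every monotone (LVI) uniformly over $x^0\in\Omega$. For each $d\in(0,n-1]$, some body attains $\omega=(n-1)/(2d)$ (Theorems 5.1 and 5.2).

The linear rate in (a) is a routine localization of [1, 7]. The geometric input for the lower bound is a variant of theorems of Klee [14] and Mirkil [15]. To our knowledge, the rate gap, its sharpness and the exponent in (c) are new.

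Section 2 isolates the inequality on which all the proofs rest. Sections 3, 4 and 5 then establish the lower bound in (a), and statements (b) and (c).

We write $\Omega^*$ for the solution set, $\delta_k=\operatorname{dist}(x^k,\Omega^*)$, and

$$N(p)=\{w\mid w^T(p-z)\ge0\ \ \forall z\in\Omega\}$$

for the normal cone at $p\in\Omega$. The set $\Omega$ is *polyhedral at* $x$ if it agrees with a polyhedron near $x$, and *locally polyhedral* if this holds at each of its points. A *convex body* is a compact convex set with interior points. The letters $c,C$ denote positive constants that may change from line to line. A *problem* always means (1.1) with $M$ positive semidefinite, possibly nonsymmetric, and $\Omega^*\ne\emptyset$. The set $\Omega^*$ is then closed and convex.

## 2. A Class of Contraction Sequences for (LVI)

The contraction inequality in [1] compares the iterates with solutions. For lower bounds we must compare them with all feasible points, as is done for hybrid proximal methods [16].

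**Definition 2.1.** *Let $\rho,\sigma>0$. We call $\{x^k\}$ a $(\rho,\sigma)$-sequence if for each $k$ there are $y^k,p^k\in\Omega$, $w^k\in N(p^k)$ and $\lambda_k\in[0,\sigma]$ such that, for all $z\in\Omega$,*

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\rho\big[R_k^2+(w^k)^T(p^k-z)\big]-\lambda_kF(z)^T(y^k-z), \tag{2.1}$$

*where $R_k=\big(\|x^k-y^k\|^2+\|x^k-p^k\|^2+\|F(p^k)+w^k\|^2\big)^{1/2}$.*

**Proposition 2.2.** *Methods (1.2) and (1.3) generate $(\rho,\sigma)$-sequences, with $\rho,\sigma$ independent of $x^0$.*

*Proof.* We drop the index $k$ where possible. For (1.2), take $y=p=x-e$ and $w=e-F(x)\in N(p)$. Then $F(p)+w=(I-M)e$, so $R\le C\|e\|$.

Put $h=x-z$. Since $w+F(z)=e-Mh$ and $y-z=h-e$, we have

$$h^T(I+M^T)e=\|e\|^2+h^TMh+(w+F(z))^T(y-z).$$

Hence, with or without the final projection,

$$\|x^{k+1}-z\|^2\le\|h\|^2-\alpha(2-\gamma_k)\|e\|^2-2\alpha w^T(p-z)-2\alpha F(z)^T(y-z).$$

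Also $\gamma\|I+M\|^{-2}\le\alpha\le2$, because $\|(I+M^T)e\|\ge\|e\|$. This gives (2.1) with $\lambda=2\alpha$.

For (1.3), take $p=x^{k+1}$ and $w=(x-p)/\beta-F(y)\in N(p)$. Then

$$\|p-z\|^2=\|x-z\|^2-\|x-p\|^2-2\beta(F(y)+w)^T(p-z).$$

The projection defining $y$ and the step condition give

$$\beta F(y)^T(p-y)\ge(x-y)^T(p-y)-\mu\|x-y\|\,\|p-y\|.$$

Monotonicity gives $F(y)^T(y-z)\ge F(z)^T(y-z)$. Therefore

$$\|p-z\|^2\le\|x-z\|^2-(1-\mu)\big(\|x-y\|^2+\|p-y\|^2\big)-2\beta w^T(p-z)-2\beta F(z)^T(y-z).$$

Since $F(p)+w=M(p-y)+(x-p)/\beta$, we obtain (2.1) with $\lambda=2\beta$. □

For $z\in\Omega^*$ the last term of (2.1) can be dropped:

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\rho\big[R_k^2+(w^k)^T(p^k-z)\big]. \tag{2.2}$$

Thus $\{x^k\}$ is bounded and $R_k\to0$. As $N$ has a closed graph, all cluster points are solutions. By (2.2), the whole sequence converges to some $x^\infty\in\Omega^*$. Taking for $z$ the solution nearest to $x^k$ shows that

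$$\delta_k\le\|x^k-x^\infty\|\le2\delta_k. \tag{2.3}$$

We also note that $p=P_\Omega[p+w]$ for $w\in N(p)$, whence

$$\|e(p)\|\le\|F(p)+w\|. \tag{2.4}$$

The error bound of [5, 6] is used in the following form. If a problem over a polyhedron $X$ has solution set $X^*\neq\emptyset$, then there are $\varepsilon_0,\tau_0>0$ such that $\operatorname{dist}(x,X^*)\le\tau_0\|e(x)\|$ whenever $x\in X$ and $\|e(x)\|\le\varepsilon_0$.

**Lemma 2.3.** *Suppose that (i) $\Omega$ is polyhedral at every solution, or (ii) some solution is interior to $\Omega$. Then for each bounded set $B\subseteq\Omega$ there is $\tau$ such that*

$$\operatorname{dist}(p,\Omega^*)\le\tau\|F(p)+w\|,\quad\forall p\in B,\ w\in N(p).$$

*Proof.* (i) Otherwise there are $p_j\to\bar x$ and $w_j\in N(p_j)$ with $\|F(p_j)+w_j\|<\operatorname{dist}(p_j,\Omega^*)/j$. Then $\bar x\in\Omega^*$. Let the polyhedron $X$ agree with $\Omega$ on an open ball $U$ around $\bar x$. Within $U$, the two problems have the same normal cones and the same solutions.

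By (2.4) and the error bound, both applied to $X$, for large $j$ there is $x_j\in X^*$ with $\|p_j-x_j\|\le\tau_0\|F(p_j)+w_j\|$. Eventually $x_j\in U$, so $x_j\in\Omega^*$. This is a contradiction.

(ii) Let $\Omega$ contain the closed ball of radius $r$ around a solution $\bar x$. Then $F(\bar x)=0$, and monotonicity gives

$$r\|w\|\le w^T(p-\bar x)\le(F(p)+w)^T(p-\bar x).$$

Hence $\|F(p)\|\le C\|F(p)+w\|$ on $B$. Since $F$ is affine, it has a zero $p'$ with $\varepsilon:=\|p-p'\|\le C\|F(p)+w\|$. The point $(rp'+\varepsilon\bar x)/(r+\varepsilon)$ is a zero of $F$ within distance $C\varepsilon$ of $p$. It is a convex combination of $p$ and a point of the ball, so it belongs to $\Omega^*$. □

**Theorem 2.4.** *Under either hypothesis of Lemma 2.3, every $(\rho,\sigma)$-sequence converges Q-linearly. The factor is uniform for $x^0$ in a bounded set.*

*Proof.* By (2.2), the points $p^k$ stay in a fixed bounded set. Lemma 2.3 and (2.3) give $\|x^k-x^\infty\|\le2(1+\tau)R_k$. Now use (2.2) with $z=x^\infty$. □

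The remaining solutions in our examples will be handled by the next lemma.

**Lemma 2.5.** *Let $\Omega^*=\{x^*\}$, and let $\psi$ be nondecreasing with $0\le\psi(r)\le r^2$. Suppose that*

$$\|F(p)+w\|^2+w^T(p-x^*)\ge\psi(\|p-x^*\|),\quad\forall p\in\Omega,\ w\in N(p). \tag{2.5}$$

*Then every $(\rho,\sigma)$-sequence satisfies $\delta_{k+1}^2\le\delta_k^2-\rho\psi(\delta_k/2)$.*

*Proof.* One of $\|x^k-p^k\|$ and $\|p^k-x^*\|$ is at least $\delta_k/2$. In either case the bracket in (2.2) is at least $\psi(\delta_k/2)$. □

## 3. The Rate Gap

Write $\operatorname{cone}(\Omega-x)=\{t(z-x)\mid t\ge0,\ z\in\Omega\}$ for the cone of feasible directions at $x$. The first lemma is due to Klee [14]. We include a short proof.

**Lemma 3.1.** *A closed convex set whose cones of feasible directions are all closed is locally polyhedral.*

*Proof.* We use induction on $n$, the case $n=1$ being clear. Fix $x\in\Omega$ and put $K=\operatorname{cone}(\Omega-x)$. For $u\in K$, choose $t>0$ with $x+2tu\in\Omega$. Then

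$$\operatorname{cone}(K-u)=K+Ru=\operatorname{cone}(\Omega-x-tu)$$

is closed. So $K$ satisfies the hypothesis, and so does its intersection with each facet of $[-1,1]^n$.

By induction these compact intersections are locally polyhedral. They therefore have finitely many extreme points. It follows that $Q=K\cap[-1,1]^n$ is a polytope. Its vertices are feasible directions, so $x+tQ\subseteq\Omega$ for some $t>0$. Thus $\Omega$ agrees with $x+tQ$ near $x$. □

The second lemma adapts Mirkil's characterization of polyhedral cones by their planar projections [15].

**Lemma 3.2.** *If $\Omega$ is not locally polyhedral, there are $\bar x\in\Omega$ and $a,b\in R^n$, with $\|a\|=1$, such that the functions*

$$t(z)=a^T(z-\bar x),\qquad v(z)=b^T(z-\bar x)$$

*have the following properties. The set $\Omega_+=\{z\in\Omega\mid t(z)>0\}$ is nonempty, and*

$$v\ge0\ \text{on }\Omega,\qquad v>0\ \text{on }\Omega_+,\qquad\inf_{\Omega_+}v/t=0. \tag{3.1}$$

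*Proof.* By Lemma 3.1, choose $\bar x$ such that $K=\operatorname{cone}(\Omega-\bar x)$ is not closed. For a cone $K$, let $K^*=\{b\mid b^Tu\ge0\ \forall u\in K\}$. Suppose that no pair $a,b$ has the required properties. The normalization of $a$ is immaterial here.

Take $b\in K^*$ and $-a\in(K\cap b^\perp)^*$. The first two properties in (3.1) hold. So either $\Omega_+$ is empty or the infimum is positive. In both cases $Cv\ge t$ on $\Omega$ for some $C$, that is, $Cb-a\in K^*$. This proves the nontrivial inclusion in

$$(K\cap b^\perp)^*=K^*-R_+b=\operatorname{cone}(K^*-b),\quad\forall b\in K^*. \tag{3.2}$$

The left side is closed. By Lemma 3.1 the cone $K^*$ is polyhedral, and hence so is $\overline K$.

Taking duals in (3.2) shows that the convex set $K\cap b^\perp$ is dense in $\overline K\cap b^\perp$. Every face of the polyhedral cone $\overline K$ has the latter form. Thus $K$ contains the relative interior of every face of $\overline K$. This gives $K=\overline K$, a contradiction. □

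We now let $F$ be a rotation field in the variables $(t,v)$. Roughly, a step of relative length $\theta$ then lowers the slope $v/t$ by a multiple of $\theta^2$, and only a finite amount of slope is available. Since the iterates may be infeasible, we add a quadratic penalty to the slope. This device resembles the use of the Moreau envelope in [17].

**Theorem 3.3.** *Let $\Omega$ be closed, convex and not locally polyhedral. Then there is a problem over $\Omega$, with $M$ skew-symmetric of rank two, that has the following property. For all $\rho,\sigma>0$ there is an open set $U$ meeting $\Omega$ such that each $(\rho,\sigma)$-sequence with $x^0\in U$ satisfies*

$$\delta_k\ge c\exp\Big(-\sum_{j<k}\theta_j\Big),\quad\forall k\ge0, \tag{3.3}$$

*for some $c>0$ and some $\theta_j\ge0$ with $\sum\theta_j^2<\infty$. In particular, $\delta_k\ge\exp(-o(\sqrt k))$.*

*Proof.* With the data of Lemma 3.2, put

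$$M=ba^T-ab^T,\qquad F(z)=M(z-\bar x)=t(z)b-v(z)a,$$

and let $s=v/t$ on $\Omega_+$. Since $s$ is not constant, $a$ and $b$ are independent and $M$ has rank two. We have

$$F(z)^T(y-z)=t(z)v(y)-v(z)t(y). \tag{3.4}$$

For $y,z\in\Omega_+$ this equals $t(z)t(y)(s(y)-s(z))$.

The point $\bar x$ is a solution. No point of $\Omega_+$ is a solution, because $s$ has no minimum there. Consequently

$$\operatorname{dist}(x,\Omega^*)\ge t(x),\quad\forall x\in R^n. \tag{3.5}$$

Set $A=\rho/(4\sigma)$ and $\varepsilon=(\rho/(64+64\rho))^{1/2}<1/8$. For $x\in R^n$ and $z\in\Omega_+$, define

$$\Psi(x,z)=s(z)+A\frac{\|x-z\|^2}{t(z)^2}.$$

Choose $z^0\in\Omega_+$ with $s(z^0)<A\varepsilon^2$. Then $U=\{x\mid\Psi(x,z^0)<A\varepsilon^2\}$ is an open set containing $z^0$. For $x^0\in U$ we construct points $z^k\in\Omega_+$ inductively, so that $t(x^k)>0$ and

$$\Psi(x^{k+1},z^{k+1})\le\Psi(x^k,z^k)-\frac{A\rho}{8}\,\frac{R_k^2}{t(x^k)^2}. \tag{3.6}$$

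Assume that $\Psi(x^k,z^k)\le A\varepsilon^2$, and write $\tau=t(z^k)$. Then

$$\|x^k-z^k\|\le\varepsilon\tau,\qquad 0<v(z^k)\le A\varepsilon^2\tau,\qquad t(y^k)\le2\tau+R_k.$$

Apply (2.1) with $z=z^k$. By (3.4) and $v(y^k)\ge0$,

$$\rho R_k^2\le\varepsilon^2\tau^2+\frac\rho4\varepsilon^2\tau(2\tau+R_k).$$

If $\tau<8R_k$, the right side is less than $\varepsilon^2(64+34\rho)R_k^2\le\rho R_k^2$, which is impossible. Therefore

$$R_k\le\frac\tau8,\qquad t(x^k)\ge\frac{7\tau}8,\qquad\frac{3\tau}4\le t(y^k)\le\frac{5\tau}4. \tag{3.7}$$

In particular, $y^k\in\Omega_+$.

Let $z=z^{k+1}$ be whichever of $z^k,y^k$ gives the smaller value of $\Psi(x^k,\cdot)$. By (3.7), $t(z)\le2t(y^k)$ and $t(z)\le2t(x^k)$. The choice of $z$ gives

$$s(z)\le\Psi(x^k,y^k)\le s(y^k)+A\frac{R_k^2}{t(y^k)^2}.$$

Hence

$$-\lambda_kF(z)^T(y^k-z)=\lambda_kt(z)t(y^k)\big(s(z)-s(y^k)\big)\le2\sigma AR_k^2=\frac\rho2R_k^2.$$

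A second application of (2.1) yields

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\frac\rho2R_k^2.$$

Multiply by $A/t(z)^2$, add $s(z)$, and use $\Psi(x^k,z)\le\Psi(x^k,z^k)$. This proves (3.6) and completes the induction.

Put $\theta_k=4R_k/t(x^k)$. Since $\Psi\ge0$, (3.6) gives $\sum\theta_k^2<\infty$. By (3.7), $\theta_k\le4/7$. Taking $z=y^k$ in (2.1) shows that $\|x^{k+1}-y^k\|\le\|x^k-y^k\|$, so

$$\|x^{k+1}-x^k\|\le2R_k. \tag{3.8}$$

It follows that

$$t(x^{k+1})\ge(1-\theta_k/2)\,t(x^k)\ge\exp(-\theta_k)\,t(x^k).$$

Together with (3.5), this proves (3.3) with $c=t(x^0)$.

Finally, for each fixed $m$,

$$\sum_{j<k}\theta_j\le\sum_{j<m}\theta_j+\sqrt k\,\Big(\sum_{j\ge m}\theta_j^2\Big)^{1/2}.$$

Since $m$ is arbitrary, the left side is $o(\sqrt k)$. □

Theorems 2.4 and 3.3 give a converse to Theorem 3.2 of [1] for our two methods.

**Corollary 3.4.** *For either of the methods (1.2) and (1.3), the following are equivalent.*

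*(i) $\Omega$ is locally polyhedral.*

*(ii) For every problem over $\Omega$ and every $x^0$, the iterates converge Q-linearly.*

*(iii) For every problem over $\Omega$ and every $x^0\in\Omega$, there is $c>0$ such that $\delta_k\le\exp(-c\sqrt k)$ for infinitely many $k$.*

The residual is subject to the same gap. For (1.2) we have $R_k\le C\|e(x^k)\|$, so (3.8) gives $\delta_k\le C\sum_{j\ge k}\|e(x^j)\|$. In Theorem 3.3, therefore, the residual of (1.2) is not $O(\exp(-c\sqrt k))$ for any $c>0$.

## 4. Sharpness of the Gap

Square summability is the only restriction that holds for all sets that are not locally polyhedral.

**Theorem 4.1.** *Let $n\ge2$, and let $\theta_j\ge0$ satisfy $\sum\theta_j^2<\infty$. There is a convex body $\Omega\subset R^n$, not a polytope, such that for every problem over $\Omega$, every $(\rho,\sigma)$-sequence satisfies*

$$\|x^k-x^\infty\|=O\Big(\exp\Big(-\sum_{j<k}\theta_j\Big)\Big).$$

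*Proof.* *Step 1: the body.* Choose positive numbers $m_j\to\infty$ with $\sum m_j^2\theta_j^2<\infty$. Let $\{\theta'_j\}$ be the nonincreasing rearrangement of $\{m_j\theta_j+1/(j+1)\}$, and put $\Theta_k=\sum_{j<k}\theta'_j$. Then $\Theta_k\to\infty$. Moreover, for every $c>0$ there is $C$ with

$$c\,\Theta_k\ge\sum_{j<k}\theta_j-C,\quad\forall k. \tag{4.1}$$

Define

$$\kappa(L)=\theta'_k+(1+L)^{-5/4}\quad\text{for }\Theta_k\le L<\Theta_{k+1}.$$

This function is nonincreasing on $[0,\infty)$, and its integral is $\sum(\theta'_k)^2+4<\infty$. Hence $s_j=\sum_{i\ge j}\kappa(i)$ is finite and decreases strictly to zero. Also $\kappa(j)\le C/(1+j)$ and $s_{j+1}\ge c(1+j)^{-1/4}$, so

$$s_{j+1}^4\ge c\,\kappa(j). \tag{4.2}$$

Put $t_j=\exp(-j)$. Let $\varphi$ be the continuous convex function on $[0,\infty)$ with $\varphi(0)=0$, slope $s_j$ on $(t_{j+1},t_j)$, and slope $s_0$ on $(1,\infty)$. Set

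$$\Omega=\{(\xi,v)\in R^{n-1}\times R\mid\varphi(\|\xi\|_\infty)\le v\le\varphi(1)\}.$$

This body is polyhedral at every point except $0$. Its cone of feasible directions at $0$ is $\{v>0\}\cup\{0\}$, so it is not a polytope. Since $\varphi(\ell/2)<\varphi(\ell)/2$ for $\ell>0$, the point $p/2$ is interior for every $p\in\Omega\setminus\{0\}$.

Consider any problem over $\Omega$. If $0\notin\Omega^*$, hypothesis (i) of Lemma 2.3 holds. If $\Omega^*$ contains $0$ and another point, hypothesis (ii) holds. In both cases convergence is linear, which suffices because $\sum_{j<k}\theta_j=o(k)$. So assume that $\Omega^*=\{0\}$.

*Step 2: an error bound.* We prove (2.5) with

$$\psi(r)=c\,r^2\kappa\big(\log^+(C/r)\big),\qquad\psi(0)=0, \tag{4.3}$$

where $\log^+=\max\{\log,0\}$. Let $p=(\xi,v)\in\Omega\setminus\{0\}$ and $w\in N(p)$. Write

$$r=\|p\|,\qquad\ell=\|\xi\|_\infty,\qquad u=\|F(p)+w\|.$$

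Outside any neighborhood of $0$, (2.4) and compactness bound $u$ away from zero. We may therefore assume that $r$ is small.

When $\ell>0$, define $j$ by $t_{j+1}<\ell\le t_j$. Then $\kappa(j)\ge\kappa(\log(1/\ell))$. It suffices to show that either $u\ge cr$, or

$$\ell\ge cr\quad\text{and}\quad u^2+w^Tp\ge c\,r^2\kappa(j). \tag{4.4}$$

If $w\ne0$, then $v=\varphi(\ell)$, so $\ell\ge cr$. In that case

$$w=m(s\zeta,-1),\qquad m\ge c\|w\|,\quad s\in\partial\varphi(\ell),\quad\|\zeta\|_1=1,\quad\zeta^T\xi=\ell. \tag{4.5}$$

Since $s\ge s_j$ and $\varphi'\le s_{j+1}$ on $(0,t_{j+1})$, we get

$$w^Tp=m\int_0^\ell(s-\varphi'(t))\,dt\ge m\kappa(j)t_{j+1}\ge c\|w\|r\kappa(j). \tag{4.6}$$

If $\|F(p)\|\ge c_1r$ for a fixed $c_1>0$, then one of $u$ and $\|w\|$ is at least $c_1r/2$, and we are done by (4.6). This covers the case $F(0)\ne0$.

Now let $F(0)=0$, and let $p'$ be the orthogonal projection of $p$ onto $\ker M$. Then $\|F(p)\|\ge c\|p-p'\|$. So only the case $\|p-p'\|<r/(4n)$ remains.

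Every point of $\Omega\cap\ker M$ is a solution. Hence $\ker M$ contains no nonzero feasible direction at $0$, and so $p'=(\xi',0)$. Thus $v\le\|p-p'\|<r/(4n)$. This implies $\ell\ge r/(2n)$ and $\|\xi-\xi'\|_\infty\le\ell/2$. It also gives

$$u+\|w\|\ge\|F(p)\|\ge cv\ge c\,\varphi(\ell). \tag{4.7}$$

A positive semidefinite matrix satisfies $\ker M=\ker M^T$, so $F(p)^Tp'=0$. By (4.5),

$$ur\ge(F(p)+w)^Tp'=ms\,\zeta^T\xi'\ge\tfrac12ms\ell\ge c\|w\|\varphi(\ell).$$

The resulting inequality is trivial if $w=0$. Since $r\ge\varphi(\ell)$, it combines with (4.7) to give

$$ur\ge c(u+\|w\|)\varphi(\ell)\ge c\,\varphi(\ell)^2.$$

Finally, $\varphi(\ell)\ge s_{j+1}(t_{j+1}-t_{j+2})\ge c\,rs_{j+1}$. By (4.2), $u^2\ge c\,r^2s_{j+1}^4\ge c\,r^2\kappa(j)$. This proves (4.4).

*Step 3: the rate.* We may assume that all $\delta_k>0$. Put $L_k=\log(C/\delta_k)$, with $C\ge\delta_0$ sufficiently large. Lemma 2.5 and (4.3) give

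$$L_{k+1}\ge L_k+c_2\kappa(L_k)$$

for some $c_2\in(0,1]$.

We claim that $L_k\ge c_2\Theta_k$. This holds for $k=0$. Suppose it holds for $k$. If $L_k\ge\Theta_{k+1}$, it holds for $k+1$ at once. Otherwise $\kappa(L_k)\ge\theta'_k$, and again $L_{k+1}\ge c_2\Theta_{k+1}$. The theorem now follows from (4.1) and (2.3). □

For example, $O(\exp(-\sqrt k/\log k))$ can be guaranteed on a body that is not a polytope. In contrast, $O(\exp(-\sqrt{k/\log k}))$ can be guaranteed only on locally polyhedral sets. Indeed, Hardy's inequality shows that the means $k^{-1}\sum_{j<k}\theta_j$ in (3.3) are square summable, whereas $\sum1/(k\log k)=\infty$.

## 5. Further Discussion for Sets with Many Exposed Points

The body of Section 4 has only countably many exposed points. We now measure the cost of having more. Let $\Omega$ be compact and $n\ge2$. Fix one of the methods (1.2), (1.3), with any admissible step rule. For a given problem, put

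$$W_k=\sup_{x^0\in\Omega}\|x^k-x^\infty\|.$$

We use the $5r$-covering lemma and the mass distribution principle, for which see [18].

**Theorem 5.1.** *Suppose that the exposed points of the compact convex set $\Omega$ have Hausdorff dimension $d>0$, and let $\omega>(n-1)/(2d)$. Then there is a problem over $\Omega$, with $M$ symmetric of rank one and with a unique solution, for which $W_k\ge k^{-\omega}$ for all large $k$.*

*Proof.* For each exposed point $x$, choose a unit vector $b$ such that $v(z)=b^T(z-x)$ is positive on $\Omega\setminus\{x\}$. The problem with $F(z)=v(z)b$ minimizes $v^2/2$ over $\Omega$, so $x$ is its only solution.

For $y,z\in\Omega$ we have $-F(z)^T(y-z)\le v(z)^2$. Starting from $x^0=z$ and summing (2.1), we find $\|x^k-z\|^2\le\sigma k\,v(z)^2$. Thus

$$W_k\ge\|z-x\|-\sqrt{\sigma k}\;v(z),\quad\forall z\in\Omega. \tag{5.1}$$

Suppose that each of these problems has $W_k<k^{-\omega}$ for infinitely many $k$. Fix $s$ with $1/(2\omega)<s<d/(n-1)$. For such a $k$, sufficiently large, put $r=2k^{-\omega}$. By (5.1), every $z\in\Omega$ with $\|z-x\|=r$ satisfies

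$$v(z)\ge\sigma^{-1/2}(r/2)^{1+1/(2\omega)}\ge2r^{1+s}.$$

By convexity, $v(z)\ge2r^s\|z-x\|$ whenever $z\in\Omega$ and $\|z-x\|\ge r$. So for each unit vector $b'$ in the cap $\|b'-b\|\le r^s$, all minimizers of $z\mapsto(b')^Tz$ over $\Omega$ lie in the open ball $B(x,r)$.

Every exposed point is thus the center of arbitrarily small balls of this kind, and disjoint balls have disjoint caps. Comparing areas on the unit sphere gives

$$\sum_ir_i^{s(n-1)}\le C_n$$

for every disjoint family with radii at most $1$.

By the $5r$-covering lemma, there are disjoint families with arbitrarily small radii whose fivefold enlargements cover the exposed points. Hence $d\le s(n-1)$, a contradiction. □

**Theorem 5.2.** *For every $n\ge2$ and $d\in(0,n-1]$, there is a convex body $\Omega\subset R^n$ whose exposed points have Hausdorff dimension $d$ and on which*

$$W_k=O\big(k^{-(n-1)/(2d)}\big)$$

*for every problem.*

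*Proof.* Put $s=d/(n-1)$. We construct $\Omega$ and a compact set $E\subseteq\partial\Omega$ of dimension $d$ with two properties.

(P1) There is $c_0>0$ such that, for all $x\in E$ and $p\in\Omega$, the closed ball with center $(x+p)/2$ and radius $c_0\|p-x\|^{1+s}$ lies in $\Omega$.

(P2) $\Omega$ is polyhedral at each point outside $E$, and has at most countably many extreme points outside $E$.

By (P1), a supporting hyperplane at $x\in E$ meets $\Omega$ only in $x$. So the exposed points will have dimension $d$. Property (P1) also implies

$$w^T(p-x)\ge2c_0\|w\|\,\|p-x\|^{1+s},\quad\forall x\in E,\ p\in\Omega,\ w\in N(p). \tag{5.2}$$

For $s=1$, take the unit ball and its boundary. In Steps 1 and 2, let $s<1$.

*Step 1: a body satisfying (P1).* Let $\Gamma\subset[0,1]$ be the symmetric Cantor set whose $j$th stage has $2^j$ intervals of length

$$r_j=\big(2^{-j}(j+1)^{-2}\big)^{1/s}.$$

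The $j$th stage of $\Gamma^{n-1}$ has $2^{j(n-1)}$ cubes of side $r_j$, and a set of diameter at most $r_j$ meets at most $3^{n-1}$ of them. Since $\log(1/r_j)\sim(j/s)\log2$, these covers and the uniform mass distribution show that $\Gamma^{n-1}$ has dimension $d$.

The set $\Gamma$ has measure zero. The $s$th powers of its gap lengths have sum at most $\sum2^jr_j^s<\infty$. Hence $\operatorname{dist}(\cdot,\Gamma)^{s-1}$ is locally integrable. Integrating twice, define a coercive convex $C^1$ function $\varphi$ on $R$ by

$$\varphi(0)=\varphi'(0)=0,\qquad\varphi''=\operatorname{dist}(\cdot,\Gamma)^{s-1}\quad\text{a.e.}$$

For $a\in\Gamma$ and $b\ne a$, we have $\varphi''\ge|b-a|^{s-1}$ a.e. between $a$ and $b$. Therefore

$$\frac{\varphi(a)+\varphi(b)}2-\varphi\Big(\frac{a+b}2\Big)\ge\frac{|b-a|^{1+s}}8. \tag{5.3}$$

Put $f(\xi)=\sum_{i=1}^{n-1}\varphi(\xi_i)$ and $T=1+\max_{\Gamma^{n-1}}f$, and set

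$$K=\{(\xi,v)\mid f(\xi)\le v\le T\},\qquad E=\{(\xi,f(\xi))\mid\xi\in\Gamma^{n-1}\}.$$

The function $f$ is Lipschitz on bounded sets, so $E$ has dimension $d$.

Let $x=(\xi,f(\xi))\in E$ and $p=(\xi',f(\xi')+h)\in K$, and put $\ell=\|\xi-\xi'\|_\infty$. Then $0\le h\le T$ and $\|p-x\|\le h+C\ell$. By (5.3), the midpoint of $x$ and $p$ lies above the graph of $f$ by at least

$$h/2+\ell^{1+s}/8\ge c\|p-x\|^{1+s}.$$

Its height is at most $T-1/2$. Using the Lipschitz property again, we see that $K$ satisfies (P1) with some constant, which we call $2c_0$.

*Step 2: making it polyhedral off $E$.* Let $\Delta=\operatorname{diam}K$. For $j\ge0$, let $A_j$ be the union of the closed balls with center $(x+p)/2$ and radius $c_0\|p-x\|^{1+s}$, taken over all

$$x\in E,\quad p\in K,\quad2^{-j-1}\Delta\le\|p-x\|\le2^{-j}\Delta.$$

This is a compact subset of the interior of $K$, and it lies within distance $C2^{-j}$ of $E$. Cover it by finitely many cubes that meet it, lie in $K$, and have diameter at most $2^{-j}$.

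Let $S$ be the set of vertices of all these cubes, for all $j$. It is countable and accumulates only in $E$. Thus

$$\Omega=\operatorname{conv}(E\cup S)$$

is compact, lies in $K$, and contains every $A_j$. So it is a convex body satisfying (P1), with $E\subseteq\partial\Omega$ and with all its extreme points in $E\cup S$.

Let $\bar p\in\partial\Omega\setminus E$. By (5.2), all supporting hyperplanes at boundary points near $\bar p$ stay at some fixed distance $\eta>0$ from $E$. Those boundary points are therefore convex combinations of the finite set

$$S_\eta=\{z\in S\mid\operatorname{dist}(z,E)\ge\eta\}.$$

Fix an interior point $z_0$. Each point of $\Omega$ near $\bar p$ lies on a segment from $z_0$ to a boundary point near $\bar p$. Hence $\Omega$ agrees with $\operatorname{conv}(S_\eta\cup\{z_0\})$ near $\bar p$. This proves (P2).

*Step 3: the rate.* Consider any problem over $\Omega$. If $\Omega^*\cap E=\emptyset$, hypothesis (i) of Lemma 2.3 holds. If $\Omega^*$ contains a point of $E$ and another point, hypothesis (ii) holds by (P1). In both cases Theorem 2.4 applies.

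It remains to treat $\Omega^*=\{x^*\}\subseteq E$. For $p\in\Omega$, put $a=\|p-x^*\|^{1+s}$. We claim that $\|F(p)\|\ge ca$.

If $F(x^*)\ne0$, then $F$ has no zero in the compact set $\Omega$, and the claim is clear. If $F(x^*)=0$, the zero set of $F$ is an affine subspace that misses the interior of $\Omega$. By (P1), its distance from $(p+x^*)/2$ is at least $c_0a$. Since $F(p)=2F((p+x^*)/2)$, the claim follows.

Thus for each $w\in N(p)$, either $\|F(p)+w\|\ge ca$ or $\|w\|\ge ca$. By (5.2), in both cases

$$\|F(p)+w\|^2+w^T(p-x^*)\ge ca^2.$$

Lemma 2.5, with $\psi(r)=c\min\{r^2,r^{2+2s}\}$, now gives

$$\delta_{k+1}^2\le\delta_k^2(1-c\,\delta_k^{2s}),$$

uniformly for $x^0\in\Omega$. As long as the errors are nonzero, this implies $\delta_{k+1}^{-2s}\ge\delta_k^{-2s}+cs$. By (2.3), $W_k=O(k^{-1/(2s)})$. □

The lower bounds above use inequality (2.1) at feasible points that are not solutions. They make no claim about algorithms that do not satisfy it. Also, Theorem 3.3 bounds single trajectories, whereas the slow starting point in Theorem 5.1 may depend on $k$. We do not know whether one starting point always suffices there.

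## References

[1] Xiu N.H., On the linear convergence of PC-method for a class of linear variational inequalities, *J. Comput. Math.,* **17** (1999), 199–208.

[2] He B.S., A new method for a class of linear variational inequalities, *Math. Programming,* **66** (1994), 137–144.

[3] Korpelevich G.M., The extragradient method for finding saddle points and other problems, *Matecon,* **12** (1976), 747–756.

[4] Khobotov E.N., Modification of the extragradient method for solving variational inequalities and certain optimization problems, *USSR Comput. Math. Math. Phys.,* **27**:5 (1987), 120–127.

[5] Robinson S.M., Some continuity properties of polyhedral multifunctions, *Math. Programming Study,* **14** (1981), 206–214.

[6] Luo Z.Q., Tseng P., Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem, *SIAM J. Optim.,* **2** (1992), 43–54.

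[7] Tseng P., On linear convergence of iterative methods for the variational inequality problem, *J. Comput. Appl. Math.,* **60** (1995), 237–252.

[8] Solodov M.V., Tseng P., Modified projection-type methods for monotone variational inequalities, *SIAM J. Control Optim.,* **34** (1996), 1814–1830.

[9] Luke D.R., Teboulle M., Thao N.H., Necessary conditions for linear convergence of iterated expansive, set-valued mappings with application to alternating projections, arXiv:1704.08926.

[10] van Treek K., Peña J.F., Vera J.C., Zuluaga L.F., Linear convergence and error bounds for optimization without strong convexity, arXiv:2510.27540.

[11] Borwein J.M., Li G., Yao L., Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets, *SIAM J. Optim.,* **24** (2014), 498–527.

[12] Bauschke H.H., Dao M.N., Noll D., Phan H.M., Proximal point algorithm, Douglas–Rachford algorithm and alternating projections: a case study, *J. Convex Anal.,* **23** (2016), 237–261.

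[13] Liu T., Lourenço B.F., Convergence analysis under consistent error bounds, *Found. Comput. Math.,* **24** (2024), 429–479.

[14] Klee V., Some characterizations of convex polyhedra, *Acta Math.,* **102** (1959), 79–107.

[15] Mirkil H., New characterizations of polyhedral cones, *Canad. J. Math.,* **9** (1957), 1–4.

[16] Solodov M.V., Svaiter B.F., A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, *Set-Valued Anal.,* **7** (1999), 323–345.

[17] Davis D., Drusvyatskiy D., Stochastic model-based minimization of weakly convex functions, *SIAM J. Optim.,* **29** (2019), 207–239.

[18] Mattila P., *Geometry of Sets and Measures in Euclidean Spaces,* Cambridge University Press, Cambridge, 1995.
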